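\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Asymptotically Optimal Shuffling for the Heterogeneous Hypercuboid Design of Cascaded Coded Distributed Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cascaded coded distributed computing (CDC), each Reduce function is computed at $s$ of the $K$ nodes. Woolsey, Chen and Ji gave a hypercuboid file and function assignment for heterogeneous networks, with a Shuffle phase whose communication load is within a factor of $4$ of the optimum for that assignment. In this paper, we keep the assignment and improve both the Shuffle phase and the converse, for independent intermediate values that are long enough to be split into packets. The new load is strictly smaller whenever $s\ge3$. For every hypercuboid it is within a factor of $1+1/\sqrt K$ of the optimum for the assignment. We also find this optimum exactly for all heterogeneous hypercuboids with $s=3$, and for every $s$ when all sides have length $2$.
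\end{abstract}

\section{Introduction}

Coded distributed computing (CDC) \cite{li} shortens the Shuffle phase of MapReduce by mapping each file at $r$ nodes. The repeated computations give the nodes side information, so that one coded transmission can serve several of them. In \emph{cascaded} CDC, each Reduce function is also computed at $s$ nodes, which allows its output to serve as a replicated input of a later job.

The scheme of \cite{li} and the hypercube scheme of \cite{wcj18} require identical nodes. In \cite{wcj19}, Woolsey, Chen and Ji accommodated unequal nodes by placing both files and functions on an $x_1\times\cdots\times x_s$ lattice, called a hypercuboid. They obtained a load $L_{\rm c}$ that is within a factor of $4$ of the optimal load $L^*$ for this assignment. The journal version \cite{wcj21} uses the same Shuffle methods, and its guarantee is again a constant factor.

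Later cascaded schemes, such as those of \cite{cheng,zhang}, obtain their gains from different assignments, so they do not determine $L^*$. For an arbitrary given assignment, the converse of \cite{li} extends to a general lower bound \cite{yu17}, and Wang and Wu \cite{wang} gave schemes that meet this bound under certain balance conditions. We will see that, on hypercuboids, $L_{\rm c}$ and the general lower bound can each be off by a factor approaching $3/2$. Closing the gap therefore needs both a new scheme and a new converse.

{\em Contributions:} All results concern the assignment of \cite{wcj19} and the model of Section~\ref{sec:model}. We give two new Shuffle methods. The first sends the boundary of a chain of coded pairs on the faces of a cube. The second superposes the values with the most requesters on coded pairs that several nodes could send. The resulting load is below $L_{\rm c}$ for all $s\ge3$ (Theorem~\ref{th:ach}). A new converse, which also covers nonlinear schemes, shows that this load is at most $(1+1/\sqrt K)L^*$ for every hypercuboid (Theorem~\ref{th:conv}). Hence it is asymptotically optimal along every sequence of hypercuboids with $K\to\infty$. Finally, we determine $L^*$ exactly for $s=3$ with arbitrary side lengths (Theorem~\ref{th:three}), and for $x_1=\cdots=x_s=2$ with arbitrary $s$ (Theorem~\ref{th:bin}).

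Several ingredients come from earlier work. Coded pairs and Method B below are from \cite{wcj19}. Omitting linearly dependent multicast messages is an idea used for coded caching in \cite{yma}, and our rank count is a cubical analogue of the homology count for shifted complexes \cite{bk}. The converse combines the submodularity method for index coding \cite{bkl} with the observation in \cite{li} that a node learns nothing from its own message.

\section{Network Model and Problem Formulation}
\label{sec:model}

We use the model of \cite{li,wcj19}. There are $N$ files and $Q$ output functions, and each function--file pair has an intermediate value of $T$ bits. These values are independent and uniformly distributed. In the Map phase, a node computes all intermediate values of its files. In the Shuffle phase, node $k$ broadcasts a message $Z_k$ that is a function of those values. In the Reduce phase, each node must recover all $N$ intermediate values of each function assigned to it. The communication load $L$ is the total message length divided by $QNT$.

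Write $[n]=\{1,\ldots,n\}$. Fix $s\ge2$ and integers $x_1\ge\cdots\ge x_s\ge2$, and let
\[
K=\sum_i x_i,\qquad X=\prod_i x_i,\qquad \sigma=\sum_i\frac1{x_i},\qquad y_i=x_i-1 .
\]
The nodes are the pairs $(i,a)$ with $i\in[s]$ and $a\in[x_i]$. We call $i$ the direction of the node. Each point of the lattice $[x_1]\times\cdots\times[x_s]$ carries $\eta_1$ files and $\eta_2$ functions. Node $(i,a)$ is given the files and the functions of all points whose $i$-th coordinate is $a$. Thus $N=\eta_1X$, $Q=\eta_2X$ and the computation load is $r=s$. We define $L^*$ as the infimum of $L$ over all $T$ and all Shuffle schemes for this assignment.

The \emph{block} $V_{q,f}$ consists of the $\eta_1\eta_2$ intermediate values of the functions at point $q$ and the files at point $f$. Node $(i,a)$ computes it if $f_i=a$, and requests it if $q_i=a\ne f_i$. Its \emph{type} is $A=\{i:q_i\ne f_i\}$. The fraction of blocks that have type $A$ is
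\[
p_A=\frac{y_A}{X},\qquad\text{where } y_A=\prod_{i\in A}y_i .
\]
The bound of \cite{yu17} (see also \cite[Lemma 1]{wang}) charges $d/(t+d-1)$ for each value computed at $t$ nodes and requested by $d\ge1$ nodes. Together with \cite[Theorem 1]{wcj19}, it gives
\begin{equation}\label{eq:old}
\sum_{A\ne\emptyset}\frac{|A|}{s+|A|-1}\,p_A\;\le\;L^*\;\le\;L_{\rm c}=\frac12\sum_{0<|A|<s}p_A+\frac{s}{2s-1}\,p_{[s]} .
\end{equation}
The two sides agree only when $s=2$.

\section{A $3$-dimensional (Cube) Example}

Let $x_1=x_2=x_3=2$, so that the six nodes are the six faces of a cube. There are $24$ blocks requested by a single node, two for each edge $ab$. The scheme of \cite{wcj19} sends the $12$ coded pairs $z_{ab}=V_{a,b}\oplus V_{b,a}$.

Consider a face with vertices $a,b,c,d$ in cyclic order. In place of its four coded pairs, its node can send
\[
z_{da}\oplus z_{ab},\qquad z_{ab}\oplus z_{bc},\qquad z_{bc}\oplus z_{cd}.
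\]
Each of the four adjacent nodes knows one of the four pairs, and so it recovers the other three. Since every edge lies in two faces, we split each of its blocks into two halves, one per face. The traffic drops from $12$ blocks to $6\cdot\frac32=9$. Sending the other types as in \cite{wcj19}, the load drops from $0.45$ to $(9+12+4.8)/64\approx0.403$, which we will show to be optimal.

\section{General Achievable Scheme}
\label{sec:scheme}

We first divide the Shuffle phase among small groups of nodes. Choose two nodes in every direction. The lattice points all of whose nodes are chosen form a \emph{cube}, which we identify with $\mathbb F_2^s$. There are $Xy_{[s]}/2^s$ cubes. A block $V_{q,f}$ of type $A$ has both $q$ and $f$ in exactly $y_{[s]}/y_A$ cubes, and we split it into equal \emph{pieces}, one for each of these cubes. Every node that requests a piece is one of the $2s$ nodes of its cube. Throughout, $T$ is taken large and divisible enough for all splittings.

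Call $\eta_1\eta_2T/y_{[s]}$ bits a \emph{unit}. Each cube then has $2^s$ pieces of type $A$, each of $y_A$ units. To deliver one bit (or unit) of type $A$ means to deliver one bit (or unit) of each of these $2^s$ pieces. The \emph{cost} is the length transmitted in one cube divided by $2^s$. A total cost of $\Lambda$ units gives the load $L=\Lambda/X$.

\medskip
\textit{Method A ($0<|A|<s$, from \cite{wcj19}):} For each unordered pair $\{q,f\}$ of type $A$, a node $(j,q_j)$ with $j\notin A$ sends the sum of a bit of piece $(q,f)$ and a bit of piece $(f,q)$. A requester of either bit knows the other. The cost is $1/2$ per bit.

\medskip
\textit{Method B ($A=[s]$, from \cite{wcj19}):} Split each piece into $2s-1$ packets over a large field of characteristic $2$. Each node sends $2^{s-1}$ linear combinations of the packets it holds. The cost is $s/(2s-1)$ per bit.

To see that suitable coefficients exist, fix a receiver. It decodes if the opposite node sends one packet of each of the $2^{s-1}$ requested pieces, and each remaining node sends two further packets of each of the $2^{s-2}$ requested pieces that it holds. So the decoding determinant of each receiver is a nonzero polynomial in the coefficients. Over a large field, all of these are nonzero at some common point.

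\medskip
The next method needs some terminology. A \emph{face} of the cube is obtained by fixing some coordinates, and its type is the set of free directions. A piece $(q,f)$ lies in a face if both $q$ and $f$ do. A family $\cF$ of $\gamma$-subsets of $I\subseteq[s]$, with $\gamma\ge1$, is \emph{shifted in $I$} if it is closed under replacing an element of a set by a smaller element of $I$ outside that set. Let $m_I(A)=|\{j\in I:j\le\min A\}|$.

\begin{lemma}\label{lem:bd}
Let $C$ be a face of type $I$ and let $\cF$ be shifted in $I$. Select one bit $b_{q,f}$ from each piece in $C$ whose type is in $\cF$. A transmitter that holds these bits can deliver them to all their requesters with at most $\sum_{A\in\cF}2^{|I|-m_I(A)}$ bits.
\end{lemma}
\begin{IEEEproof}
Let $D$ be a $\gamma$-dimensional face of $C$. If its type is in $\cF$, list in any fixed order the sums $b_{q,f}+b_{f,q}$ over its $2^{\gamma-1}$ pairs of antipodal vertices, and call this vector $z_D$. Otherwise let $z_D=0$. For each $(\gamma-1)$-dimensional face $D'$ of $C$, define
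\begin{equation}\label{eq:bd}
\zeta_{D'}=\sum_{D\supset D'}z_D .
\end{equation}

These vectors suffice for decoding. Suppose node $(i,a)$ requests $b_{q,f}$. Let $D$ be the face spanned by $q$ and $f$, and let $D'$ be the facet of $D$ on which coordinate $i$ equals $a$. On every other face in the sum \eqref{eq:bd}, coordinate $i$ is fixed to $a$, so the node knows that term. It therefore obtains $z_D$. It also knows $b_{f,q}$, and so it obtains $b_{q,f}$.

The coefficient matrix of \eqref{eq:bd} is the boundary map $\partial$ of the cube over $\mathbb F_2$, restricted to the faces with type in $\cF$. The transmitter sends $\zeta_{D'}$ only for a basis of its rows. It remains to bound the rank. Call a face of type $A\in\cF$ \emph{basic} if its coordinates $j\in I$ with $j<\min A$ are all $0$. If $D$ is not basic, then one such coordinate $j$ equals $1$. Let $\widehat D$ be the face obtained by freeing it. Since $\partial\partial\widehat D=0$, the column $\partial D$ is the sum of the columns of the other facets of $\widehat D$. One of these is $D$ with coordinate $j$ changed to $0$. The rest have types $(A\setminus\{i\})\cup\{j\}$ with $i\in A$, which lie in $\cF$ and have a smaller minimum. By induction on $\min A$, and then on the number of such coordinates equal to $1$, the basic faces span all columns. There are $2^{|I|-\gamma-m_I(A)+1}$ basic faces of type $A$, and each transmitted vector has $2^{\gamma-1}$ bits.
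\end{IEEEproof}

\medskip
\textit{Method C:} Let $I=[s]\setminus\{i\}$ and let $\cF$ be shifted in $I$. Each of the two nodes of direction $i$ applies Lemma~\ref{lem:bd} to its own facet of the cube. This delivers one bit of every type in $\cF$ at a total cost of at most $\sum_{A\in\cF}2^{-m_I(A)}$.

\medskip
\textit{Method D:} Let $0<|A|<s$ and $0\le t\le s-|A|-1$. This method delivers one bit of type $A$ together with $t$ bits of type $[s]$, at a cost of $1/2$ for each of the $t+1$ bits.

Choose $i\in A$, $h\notin A$, and a set $J$ of $t$ directions outside $A\cup\{h\}$. For each vertex $f$, let $\bar f$ be its complement, and let $u^j_f$, $j\in J$, be $t$ bits of the piece $(\bar f,f)$. Do the following for every vertex $q$ with $q_i=0$. Let $z$ be the coded pair of Method A for $q$ and the vertex that differs from $q$ exactly on $A$. Let $f^j$ be $q$ with coordinate $j$ flipped. Then
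\begin{align*}
&\text{node }(h,q_h)\text{ sends}\quad z+\sum_{l\in J}u^l_{f^l},\\
&\text{node }(j,q_j)\text{ sends}\quad z+\sum_{l\in J\setminus\{j\}}u^l_{f^l}+u^j_{\overline{f^j}}\qquad\text{for each }j\in J .
\end{align*}
Each sender holds all the bits it uses, because their files agree with $q$ in its direction. Adding the first message to the message of direction $j$ gives $u^j_{f^j}+u^j_{\overline{f^j}}$. Every node of the cube knows one of these two bits. It therefore learns both for every $j$, and then it learns $z$. As $q$ varies, $z$ runs through all coded pairs of type $A$, and for each $j$ the pair $\{f^j,\overline{f^j}\}$ runs through all antipodal pairs. So all requests are met with $(t+1)2^{s-1}$ transmitted bits.

\medskip
We combine these methods in two ways.
\begin{itemize}
\item {\bf Scheme I:} For every $i\in[s]$, $\gamma\in[s-1]$ and integer $n\ge1$, apply Method C to $1/(s-\gamma)$ units of each type in
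$\{A\subseteq[s]\setminus\{i\}:|A|=\gamma,\ y_A\ge n\}$.
This family is shifted because $y_1\ge\cdots\ge y_s$. Send type $[s]$ by Method B.
\item {\bf Scheme II:} Send all types with $0<|A|<s$ by Method D, carrying as much of type $[s]$ as possible. Send the rest of type $[s]$ by Method B.
\end{itemize}

\section{A $3$-dimensional (Cuboid) Example}

Take the $8$-node heterogeneous network of \cite{wcj19}, with $(x_1,x_2,x_3)=(4,2,2)$. Each type that contains $1$ has $3$ units, and each other type has $1$ unit.

The nodes of direction $3$ use Method C on one unit of each of the types $\{1\}$ and $\{2\}$, at cost $3/4$. The nodes of direction $2$ do the same for $\{1\}$ and $\{3\}$. One unit of type $\{1\}$ remains. By Method D it carries one unit of type $\{1,2,3\}$, at a joint cost of $1$. The other two units of type $\{1,2,3\}$ cost $6/5$ by Method B. The seven units of the types of size two cost $7/2$ by Method A. Hence
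\[
L=\frac{3/2+1+6/5+7/2}{16}=0.45,
\]
compared with $0.4875$ in \cite{wcj19}. Theorem~\ref{th:three} shows that $0.45$ is optimal.

\section{Achievable Communication Load and Optimality}

In this section, the assignment is that of Section~\ref{sec:model}, with $s\ge2$ and $x_1\ge\cdots\ge x_s\ge2$. We write $a^+=\max\{a,0\}$.

\begin{theorem}\label{th:ach}
With computation load $r=s$, the communication load $L_{\rm n}=\min\{L_{\rm I},L_{\rm II}\}$ is achievable, where
\begin{align}
L_{\rm I}&=\sum_{0<|A|<s}\frac{p_A}{2^{\min A}}\left(1+\frac{\min A-1}{s-|A|}\right)+\frac{s}{2s-1}\,p_{[s]},\label{eq:LI}\\
L_{\rm II}&=\frac12-\frac1{2X}+\frac1{4s-2}\left(1-\sigma+\frac{s-1}X\right)^{+}.\label{eq:LII}
\end{align}
Moreover, $L_{\rm n}<L_{\rm c}$ whenever $s\ge3$.
\end{theorem}

Theorem~\ref{th:ach} is proved in Appendix~\ref{app:ach}. To state the converse, let $\mathbf x=(x_1,\ldots,x_s)$, let $\mathbf x^{(i)}$ be this list with $x_i$ deleted, and define
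\[
\ell_0=\ell_0(\mathbf x)=\sum_{j}\frac{x_j-1}{2^j\,x_1\cdots x_j},\qquad
\ell_1=\frac1{2s-1}\sum_{i=1}^s\frac{x_i-1+\ell_0(\mathbf x^{(i)})}{x_i}.
\]

\begin{theorem}\label{th:conv}
We have $L^*\ge\max\{\ell_0,\ell_1\}$ and
\begin{equation}\label{eq:gap}
L_{\rm n}-\max\{\ell_0,\ell_1\}\le\min\left\{\frac1{4s-2},\ \frac3{8x_1}\right\}.
\end{equation}
Consequently,
\begin{equation}\label{eq:ratio}
1\le\frac{L_{\rm n}}{L^*}\le1+\frac1{\sqrt K}.
\end{equation}
\end{theorem}

Theorem~\ref{th:conv} is proved in Appendix~\ref{app:conv}. The next two theorems, proved in Appendices~\ref{app:three} and~\ref{app:bin}, close the gap for two families of networks.

\begin{theorem}\label{th:three}
Let $s=3$, and put $e_1=y_1+y_2+y_3$, $e_2=y_1y_2+y_1y_3+y_2y_3$ and $e_3=y_1y_2y_3$. Then
\begin{equation}\label{eq:three}
L^*=\frac1X\left(\frac38e_1+\frac12e_2+\frac35e_3+\frac1{40}(y_1-y_2-y_3)^+\right).
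\end{equation}
\end{theorem}

\begin{theorem}\label{th:bin}
If $x_1=\cdots=x_s=2$, then $L^*=L_{\rm I}$ for every $s\ge2$.
\end{theorem}

Since $s=2$ is settled by \eqref{eq:old}, the remaining networks have $s\ge4$ and $x_1\ge3$. For them $\ell_0\ge3/8$, and the gap \eqref{eq:gap} is at most $1/14$. So for every hypercuboid, however small, one of our schemes is within a factor of $25/21<1.2$ of $L^*$.

\section{Numerical Comparison}

Table~\ref{tab} evaluates the earlier bounds and ours. In every row, both ends of the interval improve.

\begin{table}[h]
\centering
\caption{Bounds on $L^*$, rounded to three decimals}
\label{tab}
\begin{tabular}{l|cc|cc}
\hline
 & \multicolumn{2}{c|}{Earlier bounds \eqref{eq:old}} & \multicolumn{2}{c}{Theorems \ref{th:ach}--\ref{th:bin}}\\
$\mathbf x$ & lower & upper & lower & upper\\
\hline
$(4,2,2)$ & 0.435 & 0.488 & 0.450 & 0.450\\
$(2,2,2,2)$ & 0.373 & 0.473 & 0.390 & 0.390\\
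$(4,4,2,2)$ & 0.437 & 0.502 & 0.448 & 0.468\\
$(16,2,2,2)$ & 0.432 & 0.504 & 0.479 & 0.494\\
$(3,3,2,2,2,2)$ & 0.387 & 0.498 & 0.399 & 0.427\\
\hline
\end{tabular}
\end{table}

Both improvements persist in large networks. For $\mathbf x=(2,\ldots,2)$ and $s\to\infty$, we have $L_{\rm c}\to1/2$, whereas $L_{\rm n}$ and $L^*$ tend to $1/3$. For $\mathbf x=(x_1,2,\ldots,2)$ with $x_1,s\to\infty$, the ratio $|A|/s$ concentrates at $1/2$. The lower bound in \eqref{eq:old} then tends to $1/3$, whereas $\ell_0$ and $L^*$ tend to $1/2$.

\section{Conclusions}

For the hypercuboid assignment of cascaded CDC, we lowered the communication load for all $s\ge3$ and replaced the constant-factor guarantee by the factor $1+1/\sqrt K$. We also found the optimal load for all three-dimensional hypercuboids and for all hypercubes of side $2$. The new schemes use the same numbers of files and functions as \cite{wcj19}, but they split the intermediate values more finely. The exact value of $L^*$ for $s\ge4$ and $x_1\ge3$ remains open, and we make no claim of optimality over other assignments.

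\appendices

\section{Proof of Theorem \ref{th:ach}}
\label{app:ach}

Consider Scheme I and a type $A$ with $0<|A|<s$ and $\min A=m$. Each of the $s-|A|$ directions $i\notin A$ delivers $y_A/(s-|A|)$ units of this type, so the whole type is delivered. The cost per unit is $2^{-m+1}$ for the $m-1$ directions $i<m$, and $2^{-m}$ for the others. Adding the cost of Method B gives \eqref{eq:LI}.

The coefficient of $p_A$ in the sum in \eqref{eq:LI} is at most $m2^{-m}\le1/2$. For $A=\{s\}$ it equals $2^{1-s}$, which is less than $1/2$ when $s\ge3$. Hence $L_{\rm I}<L_{\rm c}$ for $s\ge3$.

For Scheme II, note that $\sum_Ap_A=1$, $\sum_A(s-|A|)p_A=\sigma$ and $p_\emptyset=1/X$. As a fraction of all intermediate values, the amount of type $[s]$ that Method D can carry is
\[
\sum_{0<|A|<s}(s-|A|-1)p_A=\sigma-1+p_{[s]}-\frac{s-1}X .
\]
So a fraction $(1-\sigma+(s-1)/X)^+$ is left for Method B, at cost $\frac12+\frac1{4s-2}$ per bit. Every other requested bit costs $\frac12$. This gives \eqref{eq:LII}.

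\section{Proof of Theorem \ref{th:conv}}
\label{app:conv}

\subsection{Entropy inequalities}

Fix any Shuffle scheme with load $L$, and let $Z=(Z_k)_k$. Let $\Omega$ be the set of all $X^2$ blocks. Let $\cC_k$ and $\cR_k$ be the sets of blocks computed and requested by node $k$. For $S\subseteq\Omega$ define
\[
F(S)=\frac{H(Z\mid V_{\Omega\setminus S})}{\eta_1\eta_2T},\qquad
G_k(S)=\frac{H(Z_k\mid V_{\Omega\setminus S})}{\eta_1\eta_2T}.
\]
Then $X^2L\ge\sum_kG_k(\Omega)$, and the following properties hold.
\begin{itemize}
\item[(P1)] $F$ and $G_k$ are nondecreasing and submodular, and they vanish on $\emptyset$.
\item[(P2)] $F(S)\le\sum_kG_k(S)$, and $G_k(S)=0$ if $S\cap\cC_k=\emptyset$.
\item[(P3)] $F(S)\ge G_k(S)+F(S\setminus\cC_k)$.
\item[(P4)] If $S\cap\cC_k=\emptyset$, then $F(S)=|S\cap\cR_k|+F(S\setminus\cR_k)$.
\end{itemize}
For (P1), write $H(Z\mid V_U)=H(Z,V_U)-H(V_U)$. The first term is submodular in $U$, and the second is modular by independence. The same applies to $Z_k$. Property (P2) is immediate. For (P3), apply the chain rule starting with $Z_k$, which is a function of $V_{\cC_k}$. For (P4), $Z$ and $V_{\Omega\setminus S}$ determine $V_{S\cap\cR_k}$, so we may append these blocks to $Z$ and apply the chain rule.

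We also use a standard covering inequality. If $h$ satisfies (P1) and $U^{(t)}$ is the set of elements that lie in at least $t$ of the sets $U_1,\ldots,U_n$, then
\begin{equation}\label{eq:cover}
\sum_jh(U_j)\ge\sum_{t\ge1}h(U^{(t)}).
\end{equation}
It follows by replacing two incomparable sets by their union and intersection until the sets form a chain.

For $I\subseteq[s]$, let $\Omega_I$ be the set of blocks whose type is disjoint from $I$. Put
\[
F_I=\frac{F(\Omega_I)}X,\qquad g_{i,I}=\frac1X\sum_{a\in[x_i]}G_{(i,a)}(\Omega_I).
\]

\begin{lemma}\label{lem:rec}
For $i\notin I$,
\begin{equation}\label{eq:rec}
2F_I\ge y_i\prod_{j\notin I\cup\{i\}}x_j+F_{I\cup\{i\}}+g_{i,I}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $U_a$ be the set of blocks $V_{q,f}$ in $\Omega_I$ with $q_i\ne a$ and $f_i\ne a$. By (P3) and (P4),
\[
F(\Omega_I)\ge G_{(i,a)}(\Omega_I)+|\Omega_I\cap\cR_{(i,a)}|+F(U_a).
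\]
Sum this over $a\in[x_i]$. The sets $\Omega_I\cap\cR_{(i,a)}$ partition $\Omega_I\setminus\Omega_{I\cup\{i\}}$, which has $Xy_i\prod_{j\notin I\cup\{i\}}x_j$ blocks. Each of these blocks lies in $x_i-2$ of the sets $U_a$, and each block of $\Omega_{I\cup\{i\}}$ lies in $x_i-1$ of them. By \eqref{eq:cover},
\[
\sum_aF(U_a)\ge(x_i-2)F(\Omega_I)+F(\Omega_{I\cup\{i\}}).
\]
Cancelling $(x_i-2)F(\Omega_I)$ and dividing by $X$ gives \eqref{eq:rec}.
\end{IEEEproof}

Drop the terms $g_{i,I}$ and iterate \eqref{eq:rec}, adding the missing directions in increasing order. This yields
\[
F_\emptyset\ge X\ell_0,\qquad F_{\{i\}}\ge\frac X{x_i}\,\ell_0(\mathbf x^{(i)}).
\]
Since $XL\ge\sum_ig_{i,\emptyset}\ge F_\emptyset$, we get $L\ge\ell_0$. Next, sum \eqref{eq:rec} with $I=\emptyset$ over all $i$. As $2sF_\emptyset-\sum_ig_{i,\emptyset}\le(2s-1)\sum_ig_{i,\emptyset}$, we obtain
\begin{equation}\label{eq:top}
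(2s-1)XL\ge\sum_{i=1}^s\left(\frac{Xy_i}{x_i}+F_{\{i\}}\right).
\end{equation}
Hence $L\ge\ell_1$.

\subsection{The gap}

For $s=2$, direct substitution gives $L_{\rm I}=\ell_1=\frac23-\frac\sigma6-\frac1{3X}$, so there is no gap. Assume $s\ge3$.

We first bound $L_{\rm I}-\ell_0$. Let $\theta_i=\sum_{A\not\ni i}p_A/(s-|A|)$, so that $\sum_i\theta_i=1-p_{[s]}$. Exchanging the elements $1$ and $i$ in each $A$ shows that $\theta_1\le\theta_i$, because $y_1\ge y_i$. Now $\ell_0=\sum_{A\ne\emptyset}p_A2^{-\min A}$. The quantity $(m-1)2^{-m}$ vanishes for $m=1$ and is at most $1/4$ for all integers $m\ge1$. Therefore
\[
L_{\rm I}-\ell_0\le\frac{\theta_1}4+\frac{p_{[s]}}{4s-2}\le\frac{1-p_{[s]}}{4s}+\frac{p_{[s]}}{4s-2}\le\frac1{4s-2}.
\]

For the second bound in \eqref{eq:gap}, observe that $L_{\rm II}\le\frac12+\frac{(1-\sigma)^+}{4s-2}$. For any list of length at least two, the first two terms of $\ell_0$ give
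\begin{equation}\label{eq:l0}
\ell_0(\mathbf x)\ge\frac12-\frac3{8x_1}.
\end{equation}
If $\sigma\ge1$, it follows that $L_{\rm II}-\ell_0\le3/(8x_1)$. If $\sigma<1$, apply \eqref{eq:l0} to each $\mathbf x^{(i)}$ to get
\[
\sum_i\frac{\ell_0(\mathbf x^{(i)})}{x_i}\ge\frac\sigma2-\frac3{8x_1}\left(\frac1{x_2}+\sum_{i\ge2}\frac1{x_i}\right)\ge\frac\sigma2-\frac3{4x_1}.
\]
Thus
\[
\ell_1\ge\frac12+\frac{1-\sigma}{4s-2}-\frac3{4(2s-1)x_1}\ge L_{\rm II}-\frac3{8x_1}.
\]
This proves \eqref{eq:gap}.

It remains to prove \eqref{eq:ratio}. The minimum in \eqref{eq:gap} is at most the geometric mean of its two terms. Since $4s-2\ge3s$ and $sx_1\ge K$, this mean is at most $1/\sqrt{8K}$. If $x_1\ge3$, then $L^*\ge3/8$ by \eqref{eq:l0}, and \eqref{eq:ratio} follows from $\sqrt8<3$. If $x_1=2$, then $K=2s$ and $L^*\ge5/16$. The relative gap is then at most $16/(20s-10)$, which is less than $1/\sqrt{2s}$ for $s\ge3$.

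\section{Proof of Theorem \ref{th:three}}
\label{app:three}

Throughout, $\{i,j,k\}=\{1,2,3\}$ and $\delta=y_1-y_2-y_3$.

\emph{Achievability.} Method A sends the types of size two at cost $e_2/2$. Method C in direction $k$ pairs one unit of type $\{i\}$ with one unit of type $\{j\}$ at cost $3/4$.

If $\delta\le0$, pair $(y_i+y_j-y_k)/2\ge0$ units for each $\{i,j\}$. This delivers all types of size one at cost $3e_1/8$. Method B sends type $[3]$ at cost $3e_3/5$.

If $\delta>0$, pair all of types $\{2\}$ and $\{3\}$ with type $\{1\}$. The remaining $\delta$ units of type $\{1\}$ carry $\delta\le e_3$ units of type $[3]$ by Method D, and Method B sends the rest. The cost of these steps is
\[
\frac38(e_1-\delta)+\delta+\frac35(e_3-\delta)=\frac38e_1+\frac35e_3+\frac\delta{40}.
\]

\emph{Converse.} Inequality \eqref{eq:top} reads
\begin{equation}\label{eq:t0}
5XL\ge e_1+2e_2+3e_3+\sum_kF_{\{k\}}.
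\end{equation}
Put $t_{ki}=F_{\{k,i\}}+g_{i,\{k\}}$. Lemma~\ref{lem:rec} gives
\begin{equation}\label{eq:t1}
2F_{\{k\}}\ge y_i+y_iy_j+t_{ki},
\end{equation}
and also $2F_{\{k,i\}}\ge y_j+g_{j,\{k,i\}}$. By (P2) and monotonicity,
$F_{\{k,i\}}\le g_{i,\{k\}}+g_{k,\{i\}}+g_{j,\{k,i\}}$. Therefore
\begin{equation}\label{eq:t2}
t_{ki}\ge\frac12y_j,\qquad t_{ki}+t_{ik}\ge3F_{\{k,i\}}-g_{j,\{k,i\}}\ge\frac32y_j .
\end{equation}

First add all six inequalities \eqref{eq:t1}, each with weight $1/4$. By \eqref{eq:t2},
\[
\sum_kF_{\{k\}}\ge\frac12e_2+\frac78e_1 .
\]
Next use weight $1/2$ for $(k,i)=(2,1),(3,1)$ and weight $1/4$ for $(k,i)=(1,2),(1,3)$. By \eqref{eq:t2}, we have $\frac12t_{21}+\frac14t_{12}\ge\frac12y_3$ and $\frac12t_{31}+\frac14t_{13}\ge\frac12y_2$. Hence
\[
\sum_kF_{\{k\}}\ge\frac12e_2+y_1+\frac34(y_2+y_3)=\frac12e_2+\frac78e_1+\frac\delta8 .
\]
Substituting the larger of the two bounds into \eqref{eq:t0} gives \eqref{eq:three}.

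\section{Proof of Theorem \ref{th:bin}}
\label{app:bin}

Here the lattice is a single cube, and the nodes are its facets. We bound the entropy of one message on faces of increasing dimension.

\subsection{Symmetrization and three inequalities}

Replace $F(S)$ and $G_k(S)$ by the averages of $F(\pi S)$ and $G_{\pi k}(\pi S)$ over all symmetries $\pi$ of the cube. This preserves (P1)--(P4) and the bound $X^2L\ge\sum_kG_k(\Omega)$.

Let $E(C)$ be the set of blocks that lie in a face $C$. A node \emph{cuts} $C$ if its direction is free in $C$. Let $C$ have dimension $d\ge1$, let the node $k_0$ cut $C$, and let $C'$ be the facet of $C$ whose files $k_0$ does not hold. Let $W_u$ be the set of blocks in $E(C)\cap\cR_{k_0}$ whose type has size $u$. Its cardinality is $\omega_u(d)=2^{d-1}\binom{d-1}{u-1}$. With $\omega_u(0)=0$, we have
\begin{equation}\label{eq:om}
2(d-1)\,\omega_u(d-1)=(d-u)\,\omega_u(d).
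\end{equation}
Put $S_t(C)=E(C')\cup W_1\cup\cdots\cup W_t$, and define
\[
\phi_d=F(E(C)),\qquad\rho_d=G_{k_0}(E(C)),\qquad\psi_{d,t}=G_k(S_t(C)).
\]
In the last definition, $d\ge2$ and $k$ is a node that cuts $C$ in a direction different from that of $k_0$. We define $\phi_0$ in the same way for a vertex. By symmetry, these numbers depend only on their indices. Note that $\psi_{d,0}=\rho_{d-1}$ and $\psi_{d,t}\le\rho_d$.

We claim that
\begin{align}
\phi_d&\ge\phi_{d-1}+\rho_d+\sum_{u=1}^d\omega_u(d),\label{eq:b1}\\
\phi_{d-1}+\sum_{u=1}^t\omega_u(d)&\le\rho_d+2(d-1)\psi_{d,t}+(s-d)\psi_{d+1,t},\label{eq:b2}\\
\psi_{d+1,t}-\psi_{d+1,t-1}&\le\frac{2(d-1)}{d-t}\,(\psi_{d,t}-\psi_{d,t-1}).\label{eq:b3}
\end{align}
Here \eqref{eq:b1} holds for $1\le d\le s$, and the other two hold for $2\le d\le s-1$ and $1\le t\le d-1$.

Inequality \eqref{eq:b1} follows from (P3) and (P4) for the node $k_0$.

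The left side of \eqref{eq:b2} equals $F(S_t(C))$ by (P4), and we bound it by (P2). Node $k_0$ and the $s-d$ nodes disjoint from $C$ contribute $0$. The node opposite to $k_0$ contributes at most $\rho_d$. The other $2(d-1)$ nodes that cut $C$ contribute $\psi_{d,t}$ each. Finally, let $k$ be one of the $s-d$ nodes that contain $C$. Freeing its direction gives a face $\widehat C$ with $S_t(C)\subseteq S_t(\widehat C)$, so $k$ contributes at most $\psi_{d+1,t}$.

For \eqref{eq:b3}, let $\widehat C$ have dimension $d+1$ and be cut by $k_0$ and $k$ in different directions. Consider the $2(d-1)$ facets $D$ of $\widehat C$ obtained by fixing one of its other $d-1$ free coordinates. The type of a block in $S_t(\widehat C)\setminus S_{t-1}(\widehat C)$ contains at most $t-1$ of these directions. So the block lies in at least $d-t$ of the sets $U_D=S_t(D)\setminus S_{t-1}(D)$. Apply \eqref{eq:cover} to
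\[
h(U)=G_k(S_{t-1}(\widehat C)\cup U)-G_k(S_{t-1}(\widehat C)).
\]
This gives $(d-t)(\psi_{d+1,t}-\psi_{d+1,t-1})\le\sum_Dh(U_D)$. Since $S_{t-1}(D)\subseteq S_{t-1}(\widehat C)$, submodularity gives $h(U_D)\le\psi_{d,t}-\psi_{d,t-1}$, and \eqref{eq:b3} follows.

\subsection{Comparison with reference values}

Set $\rho_0^\circ=\rho_1^\circ=0$, and for $1\le d\le s-1$ and $0\le t\le d$ define
\[
\psi^\circ_{d+1,t}=\rho^\circ_d+\sum_{u=1}^t\frac{\omega_u(d)}{s-u},\qquad\rho^\circ_{d+1}=\psi^\circ_{d+1,d}.
\]
For $0\le d\le s-1$, set $\phi^\circ_d=2d\rho^\circ_d+(s-d)\rho^\circ_{d+1}$. By \eqref{eq:om}, for $u\le s-1$,
\begin{equation}\label{eq:id}
\frac{2(d-1)\omega_u(d-1)+(s-d)\omega_u(d)}{s-u}=\omega_u(d).
\end{equation}
The reference values satisfy \eqref{eq:b1}--\eqref{eq:b3} with equality for $d\le s-1$. For \eqref{eq:b3} this is \eqref{eq:om}. For \eqref{eq:b2}, add \eqref{eq:id} for $u\le t$ to the definition of $\phi^\circ_{d-1}$. For \eqref{eq:b1}, sum \eqref{eq:id} over $u\le d$ and use
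\[
\phi^\circ_d-\phi^\circ_{d-1}-\rho^\circ_d=2(d-1)(\rho^\circ_d-\rho^\circ_{d-1})+(s-d)(\rho^\circ_{d+1}-\rho^\circ_d).
\]

Let a tilde denote an actual value minus its reference value. We show by induction that $\tilde\rho_d\ge0$ and $\tilde\phi_d\ge0$ for $1\le d\le s-1$. Clearly $\tilde\phi_0\ge0$ and $\tilde\rho_1\ge0$, and \eqref{eq:b1} gives $\tilde\phi_d\ge\tilde\phi_{d-1}+\tilde\rho_d$. So it suffices to prove $\tilde\rho_d\ge0$ for $2\le d\le s-1$, given that $\tilde\rho_{d-1}\ge0$ and $\tilde\phi_{d-1}\ge0$.

Suppose that $\tilde\rho_d<0$. We show by a second induction that $\tilde\psi_{d,t}\ge0$ for $0\le t\le d-1$. First, $\tilde\psi_{d,0}=\tilde\rho_{d-1}\ge0$. Let $t\ge1$ and assume the claim for all smaller indices. The numbers $\kappa_u=2(d-1)/(d-u)$ are positive and increasing in $u$. Summing \eqref{eq:b3} by parts gives
\[
\tilde\psi_{d+1,t}\le\tilde\rho_d+\kappa_t\tilde\psi_{d,t}-\kappa_1\tilde\psi_{d,0}-\sum_{u=1}^{t-1}(\kappa_{u+1}-\kappa_u)\tilde\psi_{d,u}\le\tilde\rho_d+\kappa_t\tilde\psi_{d,t}.
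\]
Substituting this into \eqref{eq:b2}, we find
\[
0\le\tilde\phi_{d-1}\le(s-d+1)\tilde\rho_d+\bigl(2(d-1)+(s-d)\kappa_t\bigr)\tilde\psi_{d,t}.
\]
Since $\tilde\rho_d<0$, this forces $\tilde\psi_{d,t}\ge0$. At $t=d-1$ we obtain $\tilde\rho_d\ge\tilde\psi_{d,d-1}\ge0$, a contradiction. This completes the induction.

\subsection{The total load}

Now use \eqref{eq:b1} with $d=s$. We have $\phi_s\le2s\rho_s$ by (P2), and $\phi_{s-1}\ge\phi^\circ_{s-1}=2(s-1)\rho^\circ_{s-1}+\rho^\circ_s$. By \eqref{eq:id} with $d=s$,
$\sum_{u<s}\omega_u(s)=2(s-1)(\rho^\circ_s-\rho^\circ_{s-1})$. Also $\omega_s(s)=2^{s-1}$. Hence $(2s-1)\rho_s\ge(2s-1)\rho^\circ_s+2^{s-1}$, and
\begin{equation}\label{eq:fin}
X^2L\ge2s\rho_s\ge2s\rho^\circ_s+\frac{s\,2^s}{2s-1}.
\end{equation}

Finally, let $I=[s]\setminus\{i\}$. There are $\binom{s-1-m}{u-1}$ sets $A\subseteq I$ of size $u$ with $m_I(A)=m$. So the number of blocks that \eqref{eq:LI} charges to each node for Method C is
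\[
\sum_{\emptyset\ne A\subseteq I}\frac{2^{s-1-m_I(A)}}{s-|A|}=\sum_{m=1}^{s-1}\sum_{u=1}^{s-m}\frac{\omega_u(s-m)}{s-u}=\rho^\circ_s .
\]
Method B sends $s2^s/(2s-1)$ blocks in total. The right side of \eqref{eq:fin} is therefore $X^2L_{\rm I}$, which proves the theorem.

\end{document}
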